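# Spontaneous Polarization in Dense and Approximately Balanced Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural balance theory predicts that two hostile factions end up with opposite opinions. For the affine boomerang model, Cisneros-Velarde, Chan and Bullo proved this as an almost sure limit on exactly balanced networks. They left the transient time open and studied imperfect balance only by simulation. We settle both questions for dense networks with independent uniform initial opinions. Here *dense* means, roughly, that each of the $n$ agents has order $n$ friends and order $n$ enemies, and that no faction has a sparse cut. For arbitrary self-weights bounded away from $0$ and $1$, polarization takes $\Theta(n\log n)$ interactions with high probability. If an adversary reverses a sufficiently small fixed fraction $\varepsilon$ of each agent's relationships, the opinions still come within mean distance $O(\varepsilon)$ of polarization in this time, and they stay there for an exponentially long time. Some networks in this class need exponential time from other initial opinions.

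## 1 Introduction

A central question about opinion dynamics on signed graphs is whether the pattern of friendships and enmities determines the final opinions [15]. In Altafini's linear model [2], a connected network with two hostile factions reaches bipartite consensus. This conclusion is fragile: once a single sign destroys structural balance, all opinions tend to zero. Shi et al. [16] studied bounded opinions with repulsion, and proved clustering at the extremes for balanced networks when the repulsion is strong.

Cisneros-Velarde, Chan and Bullo [4] introduced the *affine boomerang model*, in which friends average their opinions and enemies move towards opposite extremes. They proved almost sure polarization for two hostile factions, each connected by friendships. Their proof waits for one favorable sequence of interactions, and they posed the transient time as an open problem. They also argued, from simulations with twelve agents, that polarization should survive approximately when a few signs are reversed. This robustness is one of their main reasons for preferring the model to the linear one.

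Our first contribution, Theorem 3.1, answers both questions for dense networks started from uniformly random opinions. Each agent needs order $\log n$ interactions before the opinions split along the factions. The split tolerates a small constant fraction of adversarially reversed signs at every agent. The initial opinions carry no information about the factions. The network need not be random, regular or made of finitely many agent types, and all self-weights may differ.

Our second contribution, Theorem 3.8, shows that neither the random start nor the cut condition can simply be dropped. A dense balanced network can consist of two communities that polarize in opposite directions and stay so for an exponential time. Theorem 3.1 says that random opinions avoid all such traps with high probability. If the factions are merely connected, as in [4], they can fall into one with probability close to $1/2$.

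The closest results on transient times that we know concern binary majority rules. Schoenebeck and Yu [14] treat dense Erdős–Rényi graphs. Shimizu and Shiraga [17] find a transition between logarithmic and exponential consensus time in a two-block random graph. Cruciani, Natale and Scornavacca [5] show that a random start can be trapped when the cut between two blocks is very sparse. Those analyses reduce the dynamics to one or two fractions. Here the state is a collection of opinion distributions, the update is discontinuous, and the undecided state has no explicit form. Even its instability has to be proved.

Finally, we credit the ideas that we adapt. We represent a mean-field equation by random trees, as in [11]. We evaluate one tree on two independent inputs, as in the theory of endogeny [1, 18]. Instability then follows from the remainder in the Efron–Stein inequality [6], in the spirit of Moore and Shannon's amplification by monotone circuits [12]. The oscillation argument associated with Harnack inequalities [13] shows that one unstable direction dominates. The regularity that it needs is obtained by summing small variances, following Kittle and Kogler [10].

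## 2 The model

Let $G=(\{1,\dots,n\},\mathcal E_+\cup\mathcal E_-)$ be an undirected signed graph. We rescale the opinion interval to $[-1,1]$.

**Definition 2.1 (Affine boomerang model [4]).** Agent $i$ has a self-weight $a_i\in(0,1)$. At each step $k$, one edge $\{i,j\}$ is drawn with probability $p_{ij}$, independently of the past. Then

$$
x_i(k+1)=a_ix_i(k)+(1-a_i)\cdot
\begin{cases}
x_j(k),&\{i,j\}\in\mathcal E_+,\\
-1,&\{i,j\}\in\mathcal E_-,\ x_i(k)<x_j(k),\\
+1,&\{i,j\}\in\mathcal E_-,\ x_i(k)\ge x_j(k),
\end{cases}
$$

and $j$ is updated by the same rule. We call this a positive or negative *meeting*, and we put $p_{ij}=0$ on non-edges.

Fix a partition of the agents into *factions* $F_1,F_2$. Let $\sigma_i=1$ on $F_1$ and $\sigma_i=-1$ on $F_2$. An edge is *frustrated* if it is negative inside a faction or positive between the factions.

**Definition 2.2 (Approximate balance).** The model is *$\varepsilon$-balanced* if the frustrated edges at each agent have total probability at most $\varepsilon/n$.

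**Definition 2.3 (Density).** For $\delta\in(0,1/2]$, the model is *$\delta$-dense* if:

- **(D1)** $a_i\in[\delta,1-\delta]$ and $p_{ij}\le 1/(\delta n^2)$ for all $i,j$;
- **(D2)** at each agent, the unfrustrated positive edges have total probability at least $\delta/n$, and so do the unfrustrated negative edges;
- **(D3)** for each faction $F$ and each $S\subset F$, the positive edges between $S$ and $F\setminus S$ have total probability at least $\delta|S||F\setminus S|/n^2$.

**Remark 2.4.** Condition (D3) quantifies the connectedness of the factions assumed in [4]. By (D1) and (D2), each faction has at least $\delta^2n$ members. A complete balanced graph with uniform selection is $\delta$-dense if $\delta\le1/3$, all $a_i\in[\delta,1-\delta]$, and both factions have at least $\delta n\ge2$ members.

In any $\delta$-dense model without frustrated edges, reverse the signs of edges of total probability at most $\varepsilon/n$ at each agent, where $\varepsilon\le\delta^3/4$. The result is $\delta/2$-dense and $\varepsilon$-balanced.

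## 3 Model analysis

### 3.1 Theoretical results

**Theorem 3.1 (Spontaneous and robust polarization).** For every $\delta\in(0,1/2]$ there are $c,C,\varepsilon_0>0$ with the following property. Consider a $\delta$-dense, $\varepsilon$-balanced model with $n^{-1/4}\le\varepsilon\le\varepsilon_0$. Let the initial opinions be independent and uniform on $[-1,1]$. With probability at least $1-Cn^{-c}$ there is a sign $\varsigma\in\{-1,1\}$ such that:

(i) *Latency:* $\big|\frac1n\sum_i\sigma_ix_i(k)\big|\le n^{-1/3}$ for all $k\le cn\log n$.

(ii) *Robust polarization:*
$$\frac1n\sum_i|x_i(k)-\varsigma\sigma_i|\le C\varepsilon\qquad\text{for all } Cn\log n\le k\le e^{c\varepsilon^2n}.$$

(iii) *Exact polarization:* if no edge is frustrated, then $\max_i|x_i(k)-\varsigma\sigma_i|\le e^{-ck/n}$ for all $k\ge Cn\log n$.

**Proof.** The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\delta$ and on their subscripts. We may assume that $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. Lemmas 3.2, 3.3, 3.4 and 3.6 are proved in the appendix.

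**Step 1: reduction.** Put $y_i=\sigma_ix_i$ and $\bar y=\frac1n\sum_iy_i$. Let $\chi_{ij}=-1$ on frustrated edges and $\chi_{ij}=1$ otherwise. A meeting replaces $y_i$ by $f_{ij}(y_i,\chi_{ij}y_j)$, where

$$
f_{ij}(y,y')=\begin{cases}a_iy+(1-a_i)y',&\{i,j\}\in\mathcal E_+,\\ a_iy+(1-a_i)\operatorname{sgn}(y+y'),&\{i,j\}\in\mathcal E_-.\end{cases}
$$

We call the sign in the second line the *outcome*; at a tie it equals $\sigma_i$. Each $f_{ij}$ is nondecreasing in both arguments, and is odd except at ties.

**Lemma 3.2 (Capture).** There are $\rho,\varepsilon_1>0$, depending only on $\delta$, with the following property. Assume (D1), (D2) and $\varepsilon$-balance with $n^{-1/4}\le\varepsilon\le\varepsilon_1$. Start from any state with $\bar y\ge1-2\rho$. With probability at least $1-C/n$, statements (ii) and (iii) hold with $\varsigma=1$, and $\bar y(k)\ge9/10$ for all $k\le e^{c\varepsilon^2n}$.

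Fix this $\rho$ and assume $\varepsilon\le\min(\varepsilon_1,\delta\rho/4)$. We pass to continuous time $t$, in which edge $\{i,j\}$ is selected at rate $r_{ij}=np_{ij}$. The total rate is $n$, and each agent has rate at most $1/\delta$. By Poisson concentration, the strong Markov property and Lemma 3.2, it suffices to show two things with probability at least $1-Cn^{-c}$:

- $|\bar y(t)|\le n^{-1/3}$ for all $t\le c\log n$;
- $|\bar y(t)|\ge1-2\rho$ for some $t\le C\log n$.

**Step 2: the mean-field equation.** For finite signed measures $\alpha,\alpha'$ on $[-1,1]$, let $Q_{ij}(\alpha,\alpha')$ be the image of $\alpha\otimes\alpha'$ under $f_{ij}$. We ignore the signs $\chi_{ij}$ for now and consider

$$
\dot\mu_i=\sum_jr_{ij}\big(Q_{ij}(\mu_i,\mu_j)-\mu_i\big).\tag{1}
$$

This is a quadratic differential equation in the total variation norm $\|\cdot\|_1$. It has a unique global solution from any family of probability laws. We use two standard representations of the solution.

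*The line.* The law $\mu_i(t)$ is that of a process $Y_i$ which jumps to $f_{ij}(Y_i,Z)$ at rate $r_{ij}$, where $Z$ is a fresh sample from $\mu_j(t)$. Thus $Y_i(t)=g_i(Y_i(s))$ for a random increasing map $g_i$ independent of $Y_i(s)$. Let $K_i(t,s)\alpha$ be the expected image of $\alpha$ under $g_i$.

*The tree.* Generate each sample $Z$ recursively in the same way. Then $Y_i(t)$ is a nondecreasing function of independent initial values placed at the leaves of a finite random tree. If the initial laws are symmetric and have no atoms, ties have probability zero. In that case $Y_i(t)$ is symmetric *conditionally on the tree*.

Let $\pi$ be the solution with uniform initial laws. Every $\pi_i(t)$ is symmetric.

For a family $u=(u_i)$ of signed measures, put $\langle u\rangle=\frac1n\sum_i\int y\,u_i(dy)$. Let $\tau_h$ denote translation by $h$. Given $B,\beta>0$ and a positive function $q$, call a law $\alpha$

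- *regular* if $\|\tau_h\alpha-\alpha\|_1\le B|h|^\beta$ for all $h$;
- *spread* if $\alpha(I)\ge q(|I|)$ for all intervals $I\subset[-1,1]$ of positive length.

A solution $\mu$ on a time interval is *admissible* if $\langle\mu(t)\rangle\le1-\rho$ throughout, and each initial law is regular, is spread, and stochastically dominates a symmetric law without atoms. In particular, $\pi$ is admissible on $[0,\infty)$. In Lemmas 3.3–3.5 the constants may also depend on $B,\beta,q$, but not on the time interval.

**Lemma 3.3 (Uniform regularity).** If $\mu$ is admissible, all the laws $\mu_i(t)$ are regular and spread, with parameters depending only on $\delta,B,\beta,q$.

A *perturbation* is a family $u=(u_i)$ of signed measures of total mass zero. We identify $u_i$ with its tail function $u_i(x)=u_i((x,1])$. Inequalities and positive and negative parts of perturbations refer to these functions. Put

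$$\|u_i\|=\sup_x|u_i(x)|,\qquad \|u\|=\max_i\|u_i\|.$$

Note that $\langle u\rangle=\frac1n\sum_i\int u_i(x)\,dx$. Let $\mathbf 1_b$ be the perturbation whose tail functions all equal the indicator of $[-b,b)$, and let $\mathbf 1=\mathbf 1_1$.

Given a solution $\mu$ and any time-dependent probability laws $m=(m_i)$, define

$$
(L^mu)_i=\sum_jr_{ij}\big(Q_{ij}(u_i,\mu_j)-u_i+Q_{ij}(m_i,u_j)\big).
$$

Let $\Phi^m(t,s)$ be the solution operator of $\dot u=L^mu$. Equivalently,

$$
u_i(t)=K_i(t,s)u_i(s)+\int_s^tK_i(t,t')\sum_jr_{ij}Q_{ij}\big(m_i(t'),u_j(t')\big)\,dt'.\tag{2}
$$

By monotonicity of $f_{ij}$, the maps $Q_{ij}(\cdot,\alpha)$ and $Q_{ij}(\alpha,\cdot)$ preserve order and do not increase $\|\cdot\|$ when $\alpha$ is a probability law. Hence $\Phi^m(t,s)$ preserves order and has norm at most $e^{(t-s)/\delta}$. Moreover,

$$
\Phi^m(t,s)u\ge e^{-(t-s)/\delta}u\qquad\text{for }u\ge0.\tag{3}
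$$

The operator $\Phi=\Phi^\mu$ is the linearization of (1). Its norm is $\Lambda(t,s)=\|\Phi(t,s)\mathbf 1\|$.

**Lemma 3.4 (Forgetting, positivity and smoothing).** Let $\mu$ be admissible and let $u$ be a perturbation.

(i) $\|K_i(t,s)u_i\|\le Ce^{-c(t-s)}\|u_i\|$.

(ii) Suppose that throughout $[s,s+1]$ the average of $m_j([-\frac12,\frac12])$ over each faction is at least $q_0>0$. If $0\le u\le\mathbf 1$ and $\langle u\rangle\ge\eta>0$, then $\Phi^m(s+1,s)u\ge c_{\eta,b,q_0}\mathbf 1_b$ for every $b<1$.

(iii) For every $\theta>0$ there are $T_\theta,\eta_\theta>0$ such that $0\le u\le\mathbf 1$ and $\langle u\rangle\le\eta_\theta$ imply $\|\Phi(s+T_\theta,s)u\|\le\theta$.

By Lemma 3.3, part (ii) applies to $m=\mu$.

**Step 3: every admissible solution is unstable.**

**Lemma 3.5 (Instability).** Let $\mu$ be admissible and let $s\le s'\le t$.

(a) If $0\le u\le\mathbf 1$ and $\langle u\rangle\ge\eta>0$, then $\langle\Phi(t,s)u\rangle\ge c_\eta\Lambda(t,s)$.

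(b) $\Lambda(t,s')\Lambda(s',s)\le C\Lambda(t,s)$.

(c) $\Lambda(t,s)\ge c(1+t-s)$.

(d) For every $\theta>0$ there is $b=b_\theta<1$ with $\|\Phi(t,s)(\mathbf 1-\mathbf 1_b)\|\le\theta\Lambda(t,s)+C_\theta$.

*Proof of Lemma 3.5.* Evaluate the same tree on two independent sets of leaves, obtaining an exchangeable pair $(Y_i(t),Y_i'(t))$. Define a perturbation $0\le D\le\mathbf 1$ by
$$D_i(t,x)=\mathbb P[Y_i(t)\le x<Y_i'(t)].$$
Given the tree, $Y_i'$ is independent of $Y_i$ and dominates a symmetric variable. Hence $D_i(x)\ge\frac12\mu_i([-1,-\frac12])\ge c$ for $-\frac12\le x<0$, and so $\int D_i(x)\,dx\ge c$.

At a meeting, two independent exchangeable pairs $(X,X')$ and $(Z,Z')$ are combined. Let $H$ be the indicator of $\{f_{ij}>x\}$. Then

$$
\begin{aligned}
\tfrac12\mathbb E\big(H(X,Z)-H(X',Z')\big)^2
={}&\tfrac12\mathbb E\big(H(X,Z)-H(X',Z)\big)^2+\tfrac12\mathbb E\big(H(X,Z)-H(X,Z')\big)^2\\
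&-\tfrac14\mathbb E\big(H(X,Z)-H(X',Z)-H(X,Z')+H(X',Z')\big)^2 .
\end{aligned}
$$

To check this, swap the two pairs according to independent fair signs $\xi,\xi'$ and expand $H$ in the basis $1,\xi,\xi',\xi\xi'$. Since $H$ is monotone, the first two terms on the right equal $Q_{ij}(D_i,\mu_j)(x)$ and $Q_{ij}(\mu_i,D_j)(x)$. Therefore
$$\dot D=L^\mu D-J,\qquad 0\le J\le\mathbf 1/\delta.$$

On a positive edge, the square in the last term has $x$-integral
$$2\min\{a_i|X-X'|,(1-a_i)|Z-Z'|\}\ge\delta|X-X'||Z-Z'|.$$
Since $\mathbb E|Y_i-Y_i'|=2\int D_i(x)\,dx\ge c$, condition (D2) gives $\langle J\rangle\ge c$. By variation of constants,

$$
\Phi(t,s)\mathbf 1\ge\Phi(t,s)D(s)=D(t)+\int_s^t\Phi(t,t')J(t')\,dt'.\tag{4}
$$

In particular $\Lambda\ge c$. The assertions below are immediate from (3) when $t-s$ is bounded, so we consider only large $t-s$.

First, apply Lemma 3.4(iii) to $\mathbf 1-\mathbf 1_b$. For $b$ close to $1$, depending on $\theta$, it gives
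$$
\|\Phi(t,s)(\mathbf 1-\mathbf 1_b)\|\le\theta\Lambda(t,s+T_\theta).\tag{5}
$$

We claim that $\Lambda(t,s')\le C\Lambda(t,s)$. We may let $s'$ maximize $\Lambda(t,\cdot)$ on $[s,t]$. The claim is clear if $s'\le s+1$ or $s'\ge t-T_{1/2}$. Otherwise (5), with $\theta=1/2$, gives $\Lambda(t,s')\le2\|\Phi(t,s')\mathbf 1_b\|$. By (4) and Lemma 3.4(ii),
$$\Phi(s',s)\mathbf 1\ge\Phi(s',s'-1)D(s'-1)\ge c\mathbf 1_b,$$
and the claim follows.

Together with (5), the claim proves (d). It also gives $\|\Phi(t,s)\mathbf 1_b\|\ge\Lambda(t,s)/2$ for a suitable fixed $b$. By Lemma 3.4(ii), every $u$ as in (a) therefore satisfies
$$
\|\Phi(t,s)u\|\ge c_\eta\Lambda(t,s).\tag{6}
$$

Next we claim that $\Lambda(t',s)\le C\Lambda(t,s)$ for $s\le t'\le t$. Let $t'$ maximize $\Lambda(\cdot,s)$ on $[s,t]$. We may assume $t''=t'-T_{1/2}\ge s$. Then $w=\Phi(t'',s)\mathbf 1$ satisfies $\langle w\rangle>\eta_{1/2}\|w\|$, since otherwise Lemma 3.4(iii) would contradict maximality. By (6), $\Lambda(t,s)\ge c\|w\|\ge c\Lambda(t',s)$.

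Now let $u$ be as in (a), and put $u(t')=\Phi(t',s)u$. By (6) and the last claim, $\|u(t)\|\ge c'_\eta\|u(t')\|$ for all $t'\le t$. Take $\theta<c'_\eta$. Lemma 3.4(iii) then forces $\langle u(t-T_\theta)\rangle>\eta_\theta\|u(t-T_\theta)\|$. With (3) and (6), this proves (a).

Part (b) follows by applying (a) first to $\mathbf 1$ and then to $\Phi(s',s)\mathbf 1/\Lambda(s',s)$. Part (c) follows by applying (a) to $\delta J(t')$ in (4). $\square$

As a consequence, any fixed bias leads the mean-field equation close to polarization. Fix $s$ and put
$$v_i(dy)=\operatorname{sgn}(y)1_{\{|y|\le1/2\}}\pi_i(s)(dy).$$
Then $0\le v\le\mathbf 1_{1/2}$ and $\langle v\rangle\ge c$. For $0\le\eta\le1/2$, let $\nu^\eta$ solve (1) with $\nu^\eta(s)=\pi(s)+\eta v$. We claim that for each $\eta_0\in(0,1/2]$,

$$
\langle\nu^{\eta_0}(t)\rangle>1-\rho\quad\text{for some }t\in[s,s+C_{\eta_0}].\tag{7}
$$

The initial laws dominate $\pi(s)$, and are regular and spread uniformly in $s$ and $\eta$. Suppose $\langle\nu^{\eta_0}\rangle\le1-\rho$ on $[s,t]$. By monotonicity, every $\nu^\eta$ with $\eta\le\eta_0$ is admissible there. Lemma 3.5(a),(c) then gives $\partial_\eta\langle\nu^\eta(t)\rangle\ge c(t-s)$. Integrating in $\eta$ yields $c\eta_0(t-s)\le1$, which proves (7).

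**Step 4: separating the noise.** From now on $K,L^m,\Phi,\Lambda$ refer to $\mu=\pi$. Write $\delta_y$ for the point mass at $y$, and put $U_i=\delta_{y_i}-\pi_i$. Let $M_i$ be the martingale part of $\delta_{y_i(t)}$. For a measure $\alpha$, let $\alpha^{1}=\alpha$ and let $\alpha^{-1}$ be its reflection. Because $\pi_j$ is symmetric,

$$
dU_i=\sum_jr_{ij}\big(Q_{ij}(U_i,\pi_j)-U_i+Q_{ij}(\delta_{y_i},U_j^{\chi_{ij}})\big)dt+dM_i .
$$

Thus frustration creates no drift of its own; it acts only on the deviation $U$. Split $U=u+e$, where

$$
e_i(t)=K_i(t,0)\big(\delta_{y_i(0)}-\mathbb E\delta_{y_i(0)}\big)+\int_0^tK_i(t,t')\,dM_i(t').\tag{8}
$$

Put $\zeta=n^{-1/2}\log^5n$. All times below are at most $\log^2n$.

**Lemma 3.6 (Noise).** Let the initial opinions be independent, and let $K$ in (8) be built from any deterministic time-dependent laws. Let $\varphi_j^x:[-1,1]\to[0,1]$ be deterministic Borel functions that are nonincreasing in the real parameter $x$. Then, w.o.p.,
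$$\sup_x\Big|\frac1n\sum_j\int\varphi_j^x\,de_j(t)\Big|\le\zeta\qquad\text{for all }t\le\log^2n.$$
The bound is also uniform over a bounded number of further time parameters on which $\varphi$ depends in an $O(1)$-Lipschitz way in the supremum norm.

The edges at agent $i$ fall into four classes, according to their sign and to $\chi_{ij}$. Each class gives a weight vector $\omega\in[0,1]^n$, equal to $\delta nr_{ij}$ on the class and zero elsewhere. Add the indicators of $F_1$ and $F_2$ to this list, and put
$$|w|_*=\max_\omega\Big\|\frac1n\sum_j\omega_jw_j\Big\|.$$
For fixed $i$, the map $f_{ij}$ depends only on the sign of the edge. Hence $\|\sum_jr_{ij}Q_{ij}(\delta_{y_i},w_j)\|\le C|w|_*$, also with $w_j^{\chi_{ij}}$ in place of $w_j$.

By Lemma 3.6, $|e|_*\le\zeta$ w.o.p. Write $L^y$ and $\Psi$ for $L^m$ and $\Phi^m$ with $m_i=\delta_{y_i(t)}$. We obtain

$$
\|\dot u-L^yu\|\le2\varepsilon\|u\|+C\zeta,\qquad|\bar y-\langle u\rangle|\le C\zeta.\tag{9}
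$$

By Gronwall's inequality,

$$
\|u(t)\|+\zeta\le e^{C(t-s)}(\|u(s)\|+\zeta).\tag{10}
$$

Since $u(0)=0$, this proves the latency statement (i).

**Step 5: one direction dominates.**

**Lemma 3.7 (Approximate rank one).** For every $\theta\in(0,1)$ there are an integer $T$ and $\rho_0>0$ such that the following holds w.o.p. for every integer $s\le\log^2n-T$ with $\|u(s)\|\le\rho_0$. Write $\Psi=\Psi(s+T,s)$, $\Lambda=\Lambda(s+T,s)$ and $z=\Psi\mathbf 1$. Then $\Lambda\ge2/\theta$, and:

(a) $c\Lambda\le\langle z\rangle\le2\|z\|\le C\Lambda$;

(b) if $0\le w\le\mathbf 1$ and $\langle w\rangle\ge\eta>0$, then $\langle\Psi w\rangle\ge c_\eta\Lambda$;

(c) for every perturbation $w$ there is $\alpha\in\mathbb R$ with $\|\Psi w-\alpha z\|\le\theta\Lambda\|w\|$.

The constants $c,C,c_\eta$ do not depend on $\theta$.

*Proof of Lemma 3.7.* Take $b$ from Lemma 3.5(d). We choose $T$ at the end, and then $\rho_0$ small in terms of $T$. By (10) and $|e|_*\le\zeta$, Lemma 3.4(ii) applies to $\Psi$ throughout $[s,s+T]$, with $q_0$ depending only on $\delta$.

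We first compare $\Psi$ with $\Phi$ on three fixed inputs, $w\in\{\mathbf 1,\mathbf 1_{1/2},\mathbf 1-\mathbf 1_b\}$. Let $s'\in[s,s+T]$ be an integer. Put $W(t)=\Phi(t,s')w$ and $d(t)=\Psi(t,s')w-W(t)$. By (2),

$$
d_i(t)=\int_{s'}^tK_i(t,t')\sum_jr_{ij}\big(Q_{ij}(\delta_{y_i},d_j)+Q_{ij}(U_i,W_j)\big)(t')\,dt'.
$$

The tail at $x$ of the second part of the integrand is the integral against $U_i(t')$ of the deterministic function
$$y\mapsto\sum_jr_{ij}\int\mathbb P\big[g_i(f_{ij}(y,y'))>x\big]\,W_j(t')(dy').$$
Here $g_i$ is the line map from $t'$ to $t$.

The Jordan decomposition of the measures $W_j$ writes this as a difference of two functions. Each is bounded by $C_T$, nondecreasing in $y$, nonincreasing in $x$, and $C_T$-Lipschitz in $t$ and $t'$. Their integrals against $u_i$ are at most $C_T\|u\|$ in absolute value, and Lemma 3.6 controls their weighted averages against $e$. Gronwall's inequality gives $|d|_*\le C_T(\rho_0+\zeta)$, which we can make as small as we wish.

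Using (2) again, now with Lemma 3.4(i), we get
$$\|\Psi(t,s')w\|\le C\Big(1+\sup_{s'\le t'\le t}\|W(t')\|\Big),$$
with $C$ independent of $T$. Lemma 3.5 therefore gives

$$
\begin{gathered}
\|\Psi(t,s')\mathbf 1\|\le C\Lambda(t,s'),\qquad\langle\Psi(t,s')\mathbf 1_{1/2}\rangle\ge c\Lambda(t,s'),\\
\|\Psi(t,s')(\mathbf 1-\mathbf 1_b)\|\le C\theta\Lambda(t,s')+C_\theta .
\end{gathered}\tag{11}
$$

This proves (a). Part (b) follows by applying Lemma 3.4(ii) on $[s,s+1]$ and then (11).

For (c), assume $\|w\|\le1$. Put $z_k=\Psi(s+k,s)\mathbf 1$ and $\Psi_k=\Psi(s+k+1,s+k)$. By (11), $\langle z_k\rangle\ge c\|z_k\|$. We construct perturbations $0\le w_k\le\lambda_kz_k$, where $\lambda_k=2(1-\gamma)^k$ and $\gamma=\gamma_\theta\in(0,1)$. Start with $w_0=w+\mathbf 1$.

At least one of $\langle w_k\rangle$ and $\langle\lambda_kz_k-w_k\rangle$ is at least $\lambda_k\langle z_k\rangle/2$. By Lemma 3.4(ii), for small enough $\gamma$, one of the following two cases holds.

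- On $[-b,b)$ we have $\Psi_kw_k\ge\gamma\lambda_kz_{k+1}$. Set $w_{k+1}=(\Psi_kw_k-\gamma\lambda_kz_{k+1})_+$.
- On $[-b,b)$ we have $\Psi_kw_k\le\lambda_{k+1}z_{k+1}$. Set $w_{k+1}=\min(\Psi_kw_k,\lambda_{k+1}z_{k+1})$.

In both cases, $\Psi_kw_k$ is the sum of $w_{k+1}$, a multiple of $z_{k+1}$, and an error whose absolute value is at most $\gamma\lambda_k\|z_{k+1}\|(\mathbf 1-\mathbf 1_b)$.

Stop at the first $k_0$ with $\lambda_{k_0}\le\theta$, and propagate all terms to time $s+T$. The term $w_{k_0}$ contributes at most $C\theta\Lambda$ in norm. Since $\sum_k\gamma\lambda_k\le2$, (11) and Lemma 3.5(b) show that the errors contribute at most $C\theta\Lambda+C_\theta$.

Neither $k_0$ nor $C_\theta$ depends on $T$. By Lemma 3.5(c), we can choose $T>k_0$ with $\theta\Lambda\ge\max(2,C_\theta)$ for all $s$. Running the argument with $\theta/C$ in place of $\theta$ proves (c). $\square$

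Define the cone
$$\mathcal C=\{w:\ \langle w_+\rangle\ge c_1\|w\|,\ \|w_-\|\le c_2\|w\|\}.$$
Choose $c_1\le1$ so that Lemma 3.7(a) gives $\langle z\rangle\ge2c_1\|z\|$. Then choose $c_2\le c_1/4$ small. By Lemma 3.7(a),(b), there are $c_3,c_4>0$, independent of $\theta$, such that

$$
w\in\mathcal C\ \Rightarrow\ \langle\Psi w\rangle\ge4c_3\Lambda\|w\|,\qquad\quad\|w-z\|\le c_4\Lambda\ \Rightarrow\ w\in\mathcal C.\tag{12}
$$

We now fix $\theta$, small in terms of these constants. This fixes $T$ and $\rho_0$.

Write $u^\ell=u(\ell T)$ and $\Lambda_\ell=\Lambda(\ell T+T,\ell T)$. By (9) and (10), there is a constant $A\ge1$ with
$$
\|u^{\ell+1}-\Psi u^\ell\|\le A(\varepsilon\|u^\ell\|+\zeta).\tag{13}
$$
Assume $\varepsilon\le1/A$ and put $N_\ell=\max(\|u^\ell\|,A\zeta)$. If $\|u^\ell\|\le\rho_0$, Lemma 3.7(c) gives
$$\|u^{\ell+1}-\alpha z\|\le2\theta\Lambda_\ell N_\ell\quad\text{for some }\alpha.$$

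Call $\ell$ *aligned* if $u^\ell\in\pm\mathcal C$ and $\|u^\ell\|\ge A\zeta$. Whenever $\|u^\ell\|\le\rho_0$, we have two alternatives.

**(C1)** If $\ell$ is aligned, then $\ell+1$ is aligned with the same sign, and $N_{\ell+1}\ge c_3\Lambda_\ell N_\ell\ge2N_\ell$.

Indeed, for the positive sign, (12) and (13) give $\langle u^{\ell+1}\rangle\ge2c_3\Lambda_\ell N_\ell$. Hence $\alpha\ge cN_\ell$, and the second part of (12) gives $u^{\ell+1}\in\mathcal C$.

**(C2)** If $\ell+1$ is not aligned, then $N_{\ell+1}\le\frac12c_3\Lambda_\ell N_\ell$.

This is clear if $N_{\ell+1}=A\zeta$. Otherwise $u^{\ell+1}\notin\pm\mathcal C$, so (12) gives $|\alpha|\le2\theta N_\ell/c_4$. Then $N_{\ell+1}\le C\theta\Lambda_\ell N_\ell$.

**Step 6: random opinions become aligned.** Let $\ell_1=\lfloor\kappa\log n\rfloor$ and $t_1=\ell_1T$. Choose $\kappa>0$ so small that both $e^{t_1/\delta}$ and the factor $e^{Ct_1}$ in (10) are at most $n^{1/200}$. Put
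$$\Gamma=\prod_{\ell<\ell_1}c_3\Lambda_\ell\ge1.$$
If $\ell_1$ is not aligned, then by (C1) no earlier index is. By (C2) and (9), in that case

$$
|\bar y(t_1)|\le C2^{-\ell_1}\Gamma\zeta\le\Gamma n^{-1/2-c}.\tag{14}
$$

We show that (14) is unlikely, because $\bar y(t_1)$ fluctuates on a scale of at least $c\Gamma n^{-1/2}$.

Consider an auxiliary start in which the $y_i(0)$ are independent with density $(1+\eta\operatorname{sgn}y)/2$, where $\eta=n^{-1/4}$. Estimates (9) and (10) and all of Step 5 apply to it, with $u_i(0)(x)=\eta(1-|x|)/2$. Index $0$ is now aligned. Thus (C1) gives $\bar y(t_1)\ge c\Gamma\eta$ w.o.p. For the uniform start, (10) gives $|\bar y(t_1)|\le n^{-1/3}$ w.o.p.

Condition on the history $\mathcal G$ of meetings up to $t_1$. The set of agents that influence a given agent is dominated in size by a Yule process of rate $1/\delta$. So is the set that she influences. These sizes have geometric tails, so w.o.p. they are all at most $\Delta=n^{1/100}$.

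Put $\xi_j=\operatorname{sgn}y_j(0)$, and let $\mathbb E_\eta$ refer to the auxiliary start. For each $i$, expand the likelihood ratio $\prod_j(1+\eta\xi_j)$ over the agents that influence $i$. This gives

$$
\Big|\mathbb E_\eta[\bar y(t_1)\mid\mathcal G]-\mathbb E[\bar y(t_1)\mid\mathcal G]-\eta\sum_j\mathbb E[\bar y(t_1)\xi_j\mid\mathcal G]\Big|\le\eta^2\Delta^2 .
$$

Hence $\sum_j\mathbb E[\bar y(t_1)\xi_j\mid\mathcal G]\ge c\Gamma$ w.o.p. The $\xi_j$ are centered and orthonormal. The inequalities of Bessel and Cauchy–Schwarz therefore give
$$\operatorname{Var}(\bar y(t_1)\mid\mathcal G)\ge c\Gamma^2/n.$$

We use the following case of [3, Theorem 2.7]. Suppose $n$ variables bounded by $1$ have a dependency graph of degree at most $d\ge1$, and their sum has variance $V$. Then the standardized sum is within Kolmogorov distance $Cd^{10}nV^{-3/2}$ of the standard normal law.

Given $\mathcal G$, this applies to the $y_i(t_1)$ with $d=\Delta^2$ and $V\ge cn$. The error is $O(n^{-3/10})$. So (14) has probability at most $Cn^{-c}$, and $\ell_1$ is aligned with probability at least $1-Cn^{-c}$.

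**Step 7: from alignment to polarization.** Suppose the sign is positive; the other case follows by exchanging the factions. Let $\ell_2+1$ be the first index with $\|u^{\ell_2+1}\|>\rho_0$. By (C1) and (10),
$$c\log n\le\ell_2-\ell_1\le C\log n,\qquad\|u^{\ell_2}\|\ge c.$$

We check that the negative part becomes small. Put $b_\ell=\|u^\ell_-\|/\|u^\ell\|\le c_2$. The perturbation $w=(b_\ell/c_2)u^\ell_+-u^\ell_-$ lies in $\mathcal C$ and satisfies $w\le u^\ell$. By (12), its coefficient $\alpha$ in Lemma 3.7(c) is nonnegative. Thus
$$\Psi u^\ell\ge-(\theta/c_2)\Lambda_\ell b_\ell\|u^\ell\|\mathbf 1.$$
With (13) and (C1), this gives
$$b_{\ell+1}\le\tfrac12b_\ell+A\varepsilon+2^{-(\ell-\ell_1)}.$$
Consequently $b_{\ell_2}\le2A\varepsilon+o(1)$.

Apply Lemma 3.4(ii) to $u^{\ell_2}_+$. At the integer time $s=\ell_2T+1$ we obtain
$$u(s)\ge\eta_0\mathbf 1_{1/2}-(C\varepsilon+o(1))\mathbf 1,$$
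where $\eta_0\in(0,1/2]$ depends only on $\delta$.

Let $\nu=\nu^{\eta_0}$ be the solution in (7), started at $s$. Define $\tilde e$ by (8), with $K$ built from $\pi$ before $s$ and from $\nu$ afterwards. Lemma 3.6 gives $|\tilde e|_*\le\zeta$ w.o.p., simultaneously for the $O(\log n)$ possible values of $s$. Put $\tilde u_i=\delta_{y_i}-\nu_i-\tilde e_i$. Then
$$\tilde u(s)=u(s)-\eta_0v\ge-(C\varepsilon+o(1))\mathbf 1.$$

Repeat the calculation of Step 4 with $\mu=\nu$, treating the effect of the signs $\chi_{ij}$ as an error of norm at most $\varepsilon$. It shows that $\tilde u$ solves the order-preserving equation $\dot{\tilde u}=L^y\tilde u$ up to an error of norm $\varepsilon+C\zeta$. Hence $\tilde u\ge-(C\varepsilon+o(1))\mathbf 1$ on the bounded time interval in (7).

At the time given by (7), it follows that $\bar y\ge1-\rho-C\varepsilon-o(1)$. No constant depends on $\varepsilon$. So we can choose $\varepsilon_0$ small enough that $\bar y\ge1-2\rho$. By Step 1, the theorem follows. $\blacksquare$

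Theorem 3.1 has the following interpretation. Sampling noise of size $n^{-1/2}$ may excite many patterns of disagreement. The pattern that follows the factions grows at a strictly higher exponential rate than all others. Over the $\log n$ time units that it needs to become visible, it overtakes them. A small amount of frustration changes the growth rates too little to alter the winner.

### 3.2 Examples of slow polarization

Let $n$ be a large multiple of four, and let all self-weights equal a fixed $a\in(0,1)$. Divide the agents into two *towns*, each containing $n/4$ members of each faction. Join all pairs within a town. All edges are positive within factions and negative between them, so the networks below polarize almost surely by [4, Theorem 3.1].

**Theorem 3.8 (Exponential traps).**

(i) Join all pairs in different towns as well, and select each of them $\lambda$ times as often as a pair within a town. For sufficiently small fixed $\lambda>0$, the model is $\delta$-dense for some $\delta$ independent of $n$. Nevertheless, from a nonempty open set of initial opinions, with probability $1-O(1/n)$,
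$$\Big|\frac1n\sum_i\sigma_ix_i(k)\Big|\le\frac1{10}\qquad\text{for all }k\le e^{cn}.$$

(ii) Instead, join the towns by one positive edge in each faction, and select edges uniformly. From independent uniform initial opinions, the same inequality holds for all $Cn\log n\le k\le e^{cn}$ with probability at least $1/2-o(1)$.

**Proof.** Let $\sigma'=\sigma$ in one town and $\sigma'=-\sigma$ in the other. Relative to $\sigma'$, the frustrated edges are exactly those between the towns. Conditions (D1) and (D2) hold with parameter $\min(1/5,a,1-a)$, for all small $\lambda$. So Lemma 3.2 applies to $\sigma'$ with $\varepsilon=\varepsilon_1$ in both examples.

Opinions that start close to $\pm\sigma'$ therefore stay within mean distance $1/10$ of that vector for $e^{cn}$ steps, with probability $1-O(1/n)$. Since $\sum_i\sigma_i\sigma'_i=0$, this gives the inequality in (i). Density relative to $\sigma$ holds because every $p_{ij}$ is of order $n^{-2}$.

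In (ii), with probability $1-o(1)$ neither connecting edge is selected in the first $Cn\log n$ steps. By Theorem 3.1(iii), each isolated town polarizes within that time. Ties have probability zero: given the meetings and earlier outcomes, the difference across a negative edge is a nonconstant affine function of the initial opinions. Hence reflecting the initial opinions of one isolated town reflects its trajectory. The towns thus choose opposite signs with probability $1/2-o(1)$, and Lemma 3.2 then applies. $\blacksquare$

## 4 Conclusion

On dense balanced networks with uniformly random initial opinions, the affine boomerang model polarizes in $\Theta(n\log n)$ steps with high probability, even when exponential traps exist. Approximate polarization survives a small constant fraction of wrong signs at each agent. Our constants, including $\varepsilon_0$, are not explicit. The largest tolerable frustration and the transient time on sparse networks remain to be determined.

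## Appendix

**Proof of Lemma 3.2.** We use a drift argument in the style of [9], in discrete time. Put $z_i=1-y_i$ and $\bar z=1-\bar y$. Let $Z=\frac1n\sum_iz_i/(1-a_i)$. Call $i$ *extreme* if $z_i>2-\delta$, and let $H$ be the fraction of extreme agents.

Call a meeting *exceptional* if its edge is frustrated or both participants have $z\ge\delta$. By (D1), such meetings have probability at most $C\bar z^2+\varepsilon$. The update rule shows that the other meetings have the following properties.

- They create no new extreme agent.
- A positive one preserves $Z$ and leaves neither participant extreme.
- A negative one without an extreme participant has outcome $+1$ and lowers $Z$ by $(z_i+z_j)/n$.

By (D2), the conditional expected increments satisfy
$$
n\,\mathbb E\Delta Z\le-\delta\bar z+CH+C(\bar z^2+\varepsilon),\qquad n\,\mathbb E\Delta H\le-\delta H+C(\bar z^2+\varepsilon).
$$

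Let $V=Z+C_0H$ with $C_0$ large. Then $\bar z\le V\le C\bar z$ and $|\Delta V|\le C/n$. There are constants $v_0\le1/10$, $c_0>0$ and $C_1\ge1$ such that
$$\mathbb E\Delta V\le-c_0(V-C_1\varepsilon)/n\qquad\text{whenever }V\le v_0.$$
Choose $\rho$ and $\varepsilon_1$ so that $V(0)\le v_0/2$ and $4C_1\varepsilon_1\le v_0$.

For $v\in[2C_1\varepsilon,v_0/2]$ and small $c$, the process $\exp(cvnV)$ is a supermartingale while $V\in[v,2v]$. Each excursion above $v$ therefore exceeds $2v$ with probability at most $Ce^{-cv^2n}$. Take a union bound over $e^{c'\varepsilon^2n}$ steps, for $v=v_0/2$ and $v=2C_1\varepsilon$. During these steps, w.o.p., $V$ stays at most $v_0$, and it stays at most $4C_1\varepsilon$ once it has fallen to $2C_1\varepsilon$.

Until $V$ leaves $[2C_1\varepsilon,v_0]$, the process $(1-c_0/n)^{-k}(V-C_1\varepsilon)$ is a nonnegative supermartingale. So $V$ leaves within $Cn\log n$ steps, with probability at least $1-1/n$. This gives (ii) and the bound $\bar y\ge9/10$.

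Without frustrated edges, the drift bound holds with $\varepsilon=0$. By the maximal inequality, with probability at least $1-1/n$ we have $V(k)\le ne^{-c_0k/n}$ up to and including the first step with $V>v_0$. W.o.p. that step does not occur before $e^{c\sqrt n}$, and afterwards this bound excludes it. Since $\max_iz_i\le nV$, statement (iii) follows. $\blacksquare$

The next two proofs use an *expansion property*. Let $S_0$ be a subset of a faction $F$ with $|S_0|\ge\eta n$. Then there is a chain $S_0\subset\dots\subset S_k=F$, with $k\le C_\eta$, in which each agent of $S_{l+1}\setminus S_l$ has positive meetings with $S_l$ at rate at least $c_\eta$.

Indeed, by (D3) this rate averages at least $\delta\eta$ over $F\setminus S_l$, and it never exceeds $1/\delta$. So a fraction $\delta^2\eta/2$ of $F\setminus S_l$ has rate at least $\delta\eta/2$. Once $|F\setminus S_l|\le\delta^2n/2$, conditions (D1) and (D2) let us add all the remaining agents.

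**Proof of Lemma 3.3.** Let the time interval start at $0$.

*Part 1: the laws are spread.* Fix a target interval length. In this part, constants may depend on it. Say that $i$ *charges* a set if $\mu_i$ gives it mass at least $c$. Since $\mu_i(t')\ge e^{-(t'-t)/\delta}\mu_i(t)$ as measures, charging persists over bounded times. The initial laws are spread. It therefore suffices to show that, from any starting time, every agent charges every target interval after a bounded delay.

We use the following rule. If $cn$ agents of a faction charge an interval, then one time unit later the whole faction charges any prescribed neighborhood of it. To see this, follow the expansion chain. With probability at least $c$, an agent in the next set has a prescribed large number of meetings, all positive and all with values in the current interval.

Let $Z=\frac1n\sum_i\mathbb E(1-Y_i)/(1-a_i)\in[0,2/\delta]$, with independent $Y_i\sim\mu_i$. Positive meetings cancel in $\dot Z$, so
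$$
\dot Z\le-\delta\rho+2\varepsilon+\frac4n\sum_{\substack{i\in F_1,\ j\in F_2\\ \{i,j\}\in\mathcal E_-}}r_{ij}\,\mathbb P[Y_i+Y_j<0].
$$
Since $\varepsilon\le\delta\rho/4$, the last term is at least $\delta\rho/4$ at some time in every interval of length $C$.

After a negative outcome, the two new values have sum at most $-2\delta$. By pigeonholing on a grid of mesh $\delta$, there is a level $p$ such that, one time unit later, $cn$ agents of $F_1$ charge $[-1,p]$ and $cn$ agents of $F_2$ charge $[-1,-p-\delta]$. By the rule, all of $F_1$ then charges $[-1,p+\delta/3]$ and all of $F_2$ charges $[-1,-p-2\delta/3]$.

These two levels have negative sum. Repeated negative meetings therefore make every agent charge any prescribed neighborhood of $-1$. The same holds at $+1$, because domination gives $\mu_i((0,1])\ge1/2$ for all $i$.

Now fix a small $h_0$. Choose $a\in[\delta,1-\delta]$ such that $cn$ agents of a given faction have $|a_i-a|\le h_0$. Suppose the faction charges the $h$-neighborhoods of two points $p,p'$, where $h\ge h_0$. After one positive meeting, these $cn$ agents charge the $3h$-neighborhood of $ap+(1-a)p'$. The whole faction then charges its $4h$-neighborhood.

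Start from $\pm1$ and subdivide $k$ times. The resulting points have gaps at most $2(1-\delta)^k$. Choosing $k$ large and then $h_0$ small proves that the laws are spread.

We record one consequence for the line map $g$ over a unit of time. Repeated positive meetings with values near an endpoint give
$$
\mathbb P\big[g([-1,1])\subset[\tfrac12,1]\big]\ge c,\qquad\mathbb P\big[g([-1,1])\subset[-1,-\tfrac12]\big]\ge c.\tag{15}
$$

*Part 2: short intervals have small mass.* We show that for some $\beta_1\in(0,\min(\beta,1)]$,
$$
\mu_i(t)(I)\le C|I|^{\beta_1}\quad\text{for all intervals }I.\tag{16}
$$
At time $0$ this follows from regularity. It is trivial for $|I|\ge1/2$ if $C\ge2$.

Let $N$ be the number of meetings on the line in a unit of time. The preimage $g^{-1}(I)$ is an interval of length at most $\delta^{-N}|I|$. If $|I|<1/2$, it is empty with probability at least $c$, by (15). So the constant in (16) is multiplied by at most $\mathbb E\delta^{-\beta_1N}-c$ per unit of time. This factor is at most $1$ for small $\beta_1$. A final fraction of a time unit costs a bounded factor.

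*Part 3: there is variance at every scale.* Let $h\le1$. We couple two variables $Y,Y'$ with law $\mu_i(t)$ so that
$$\mathbb P[ch\le|Y-Y'|\le h]\ge c.$$
Fix a large integer $m$. Let $k>m$ be minimal with $2a_i^{k-1}\le h$, so that $a_i^k\ge ch$. Run two lines with the same meetings and partner values, apart from the following change. Let $N$ be their total number of meetings.

- If $N\ge k$, resample the partner value at the $k$-th last meeting. With probability at least $c$, this meeting and the next $m$ are positive and the two samples differ by at least $1$.
- If $N<k$, couple the initial values so that they differ by exactly $a_i^{k+m-N}$ with probability at least $1/2$. Regularity allows this when $m$ is large.

On these events, each subsequent meeting multiplies the gap by $a_i$ unless the two outcomes differ. By (16), outcomes ever differ with conditional probability at most $C\sum_{l\ge m}(1-\delta)^{l\beta_1}\le1/2$. If they never differ, the final gap lies in $[ch,h]$.

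Take the midpoint of $Y,Y'$ and choose between them with a fair sign. When the gap exceeds $h$, absorb that choice into the midpoint. This represents $\mu_i(t)$ as the law of
$$
X+\xi R,\qquad0\le R\le h,\qquad\mathbb P[R\ge ch]\ge c,\tag{17}
$$
where $\xi$ is a fair sign independent of $(X,R)$.

*Part 4: summing the variances.* Let $\gamma_h$ be the centered Gaussian density with standard deviation $h$. We prove that
$$
\|\mu_i(t)*(\gamma_h-\gamma_{2h})\|_1\le Ch^c.\tag{18}
$$
This suffices. Summing over dyadic scales gives $\|\mu_i-\mu_i*\gamma_h\|_1\le Ch^c$. Then $\|\tau_d\mu_i-\mu_i\|_1\le Ch^c+C|d|/h$, and we take $h=|d|^{1/2}$.

Put $S=\kappa\log(1/h)$ with a small constant $\kappa$. First let $t\le S$. Couple two lines with $N$ meetings so that their initial values differ by $da_i^{-N}$. By regularity and (16), the final values fail to differ by exactly $d$ with probability at most
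$$C\,\mathbb E\big[(1+N)(|d|\delta^{-N})^{\beta_1}\big]\le C|d|^{\beta_1}e^{CS}.$$
Averaging over Gaussian $d$ gives (18) for small $\kappa$.

Now let $t>S$. Expand the tree back to time $t-S$, branching only at positive meetings. Partners at negative meetings remain independent samples. Give each leaf $l$ the weight $w_l$, the product of the factors $a_j$ or $1-a_j$ on its path to the root.

The number of leaves dominates a Yule process of rate $\delta$ at time $S$. The expected number of meetings is at most $e^{S/\delta}$, and $\mathbb E\sum_lw_l^{-1}\le e^{2S/\delta^2}$. Put $\lambda=\delta\kappa/8$. Outside an event of probability $Ch^c$, the tree therefore has:

- at least $h^{-4\lambda}$ leaves;
- at most $h^{-\beta_1/4}$ meetings;
- all weights $w_l\ge h^{1/2}$.

Fix such a tree. Write leaf $l$ as $X_l+\xi_lR_l$, using (17) at scale $h^{1+\lambda}/w_l\le h^{1/2}$. Let $Y^\circ$ be the root computed from the values $X_l$, with the same partner samples.

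Until two outcomes differ, the two evaluations are within $h^{1/2}$ at every node. By (16), some outcome differs with probability at most $Ch^{\beta_1/4}$. Otherwise the root equals
$$Y^\circ+\sum_lw_lR_l\xi_l.$$

Condition on everything except the signs $\xi_l$. By Chebyshev's inequality, this sum has variance $v^2\ge ch^{2-2\lambda}$, outside an event of probability $Ch^{4\lambda}$. The $L^1$ Berry–Esseen theorem [8] says that a sum $\sum_lc_l\xi_l$ of variance $v^2$ is within Wasserstein-1 distance $C\sum_l|c_l|^3/v^2$ of $\gamma_v$. Here that distance is at most $Ch^{1+\lambda}$.

Finally, $\|(\gamma_h-\gamma_{2h})'\|_1\le C/h$ and $\|\gamma_v*(\gamma_h-\gamma_{2h})\|_1\le Ch/v$. So the conditional contribution to (18) is at most $Ch^\lambda$. This proves (18). $\blacksquare$

**Proof of Lemma 3.4.** (i) Over a unit of time, $(K_iu_i)(x)=\mathbb E\,u_i\big(g^{-1}((x,1])\big)$. The preimage is an upper interval, so its $u_i$-measure is at most $\|u_i\|$ in absolute value. By (15), with probability at least $c$ the preimage is empty or all of $[-1,1]$, and then its measure is zero. The norm thus contracts by $1-c$ per unit of time.

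For the other parts, let $w$ be a tail function and $\alpha$ a probability law, and write $a=a_i$ and $\int w=\int w(x)\,dx$. On a positive edge,
$$
Q_{ij}(w,\alpha)(x)=\int w\Big(\frac{x-(1-a)y}{a}\Big)\alpha(dy),\qquad Q_{ij}(\alpha,w)(x)=\int w\Big(\frac{x-ay}{1-a}\Big)\alpha(dy).
$$
On a negative edge,
$$
\begin{aligned}
Q_{ij}(\alpha,w)(x)&=\int1_{\{-(1-a)\le x-ay<1-a\}}\,w(-y)\,\alpha(dy),\\
\int Q_{ij}(w,\alpha)&=a\int w+2(1-a)\int w(-y)\,\alpha(dy).
\end{aligned}
$$
Depending on the tie rule, $w(-y)$ may have to be read as a left limit. This does not affect the estimates.

(ii) We may assume $b\ge3/4$. Call $i$ *active* if $\int u_i(t)\ge c$. By (3), activity persists. We use a bounded number of equal subintervals of $[s,s+1]$.

First, an active agent satisfies $u_i\ge c$ on $[-b,b)$ after one subinterval. By (2), it suffices to bound $K_iu_i$ from below. Condition on her having exactly $k+1$ meetings, all positive, where $k$ is a large constant. After the first meeting her tail function is Hölder continuous, by Lemma 3.3, and has integral at least $c$. It is therefore at least $c$ on an interval $I$ of length $c$.

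Fix $x\in[-b,b)$ and put $h=\delta(1-b)/2$. If the next $k-1$ partner values are within $h$ of $x$, the midpoint of $I$ moves to within $2h$ of $x$. There is then an interval of values for the last partner, contained in $[-1,1]$ and of length at least $\delta^k|I|/2$, for which the image of $I$ covers $x$. Since the laws are spread, all this has probability at least $c$.

Second, all agents become active. Initially, $c_\eta n$ agents in one faction are active. On positive edges, $\int Q_{ji}(m_j,u_i)=(1-a_j)\int u_i$. By (2) and the expansion property, this whole faction becomes active. Its members then satisfy $u_i\ge c$ on $[-3/4,3/4)$.

For $j$ in the other faction, (D2) and the negative-edge formula give a source term in (2) with integral at least $c\,m_j([-\frac12,\frac12])$. Integrate in time and average over $j$. This shows that $cn$ agents of that faction become active, and expansion activates the rest. The first observation now proves (ii).

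(iii) Let $0\le w\le1$. By Lemma 3.3, each $\mu_j$ is within $Ch^c$ in total variation of a density bounded by $C/h$. Optimizing in $h$ gives
$$\int w(p+p'y)\,\mu_j(dy)\le C\Big(\int w\Big)^c\qquad\text{whenever }|p'|\ge\delta.$$

Let $P$ be $L^\mu$ without the terms $-r_{ij}u_i$. For $0\le u\le\mathbf 1$, the formulas above, (D1) and Jensen's inequality give
$$
\Big\|\sum_jr_{ij}Q_{ij}(\mu_i,u_j)\Big\|\le C\langle u\rangle^c,\qquad\langle Pu\rangle\le C\langle u\rangle^c.\tag{19}
$$

Fix $T$. For $t\le s+T$, the perturbation $\Phi(t,s)u$ is bounded above by the series of iterated time integrals of $P$ applied to $u$. Its $k$-th term has norm at most $(2T/\delta)^k/k!$. By (19), the mean $\langle\cdot\rangle$ of each term tends to zero uniformly as $\langle u\rangle\to0$. Hence so does $\sup_{t\le s+T}\langle\Phi(t,s)u\rangle$.

Now (2), part (i) and (19) give $\|\Phi(s+T,s)u\|\le Ce^{-cT}+o(1)$ as $\langle u\rangle\to0$. Choose $T$ first and then $\eta_\theta$. $\blacksquare$

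**Proof of Lemma 3.6.** Fix $t$. Pull the test functions back by $K_j(t,t')$. The resulting functions $\varphi_j^x(t',y)$ are deterministic, take values in $[0,1]$, are nonincreasing in $x$, and are $C$-Lipschitz in $t'$.

The initial term in (8) is an average of independent variables. Split the $x$-axis into $n+1$ intervals, on each of which $\frac1n\sum_j\mathbb E\varphi_j^x(0,y_j(0))$ varies by at most $1/n$. Apply Hoeffding's inequality to the upper and lower envelopes on each interval. This bounds the initial term by $Cn^{-1/2}\log^2n$ w.o.p., uniformly in $x$.

Split the stochastic integral into unit intervals $[k,k+1]$. For fixed $x$, each piece is a martingale with jumps at most $2/n$ and predictable variation at most $4/n$. Freedman's inequality [7] bounds the probability that it exceeds $\lambda\le1$ in absolute value by $2e^{-cn\lambda^2}$, conditionally on the past at time $k$. For $\lambda=n^{-1/2}\log^2n$ this is $2e^{-c\log^4n}$.

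Let $\mathcal Y$ be the set of values obtainable from $y(k)$ by at most $2\log^2n+1$ meetings. It is known at time $k$ and has at most $e^{C\log^3n}$ elements. By comparison with a Yule process, w.o.p. each opinion during $[k,k+1]$ depends on at most $\log^2n$ meetings since time $k$. On that event, all current opinions and all their possible successors lie in $\mathcal Y$.

Consider the finitely many arguments $(j,t',y)$ with $y\in\mathcal Y$ and $t'$ on a grid of mesh $1/n$. By monotonicity in $x$, there are $e^{C\log^3n}$ values of $x$, known at time $k$, whose test functions approximate every other one to within $1/n$ on these arguments. A union bound shows that the piece is at most $Cn^{-1/2}\log^2n$ w.o.p., uniformly in $x$. Summing over the unit intervals gives $O(n^{-1/2}\log^4n)$.

Finally, take a union bound over a grid of mesh $1/n$ for $t$ and for the other time parameters. W.o.p. each grid interval contains at most $\log^2n$ meetings, and there are $O(n\log^2n)$ meetings in total. The interpolation error is then $O(\log^2n/n)$. $\blacksquare$
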